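# Data-Driven Attack Detection for Polynomial Systems: A Polynomial Safe Horizon from Almost Every State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the amount of attack-free data needed to monitor an unknown nonlinear system. We consider deterministic systems from a known polynomial class with $n$ states, $r$ unknown parameters and degree $d$, observed without noise along one trajectory. The parameters may comprise all coefficients of the dynamics and sensors. We show that one monitor, fixed for the whole class, detects every attack that begins after a safe horizon and alters the output. It does so at the first altered sample and without false alarms, and thus matches a monitor that knows the model and the state. The guarantee holds for *every* parameter value, with no assumption of observability, identifiability or stability. In particular, (i) for Lebesgue-almost every initial state the horizon is $O(rn^2\log^2 d)$, while some classes require $n+r$; (ii) for almost every state of any totally ergodic steady state it is $O(N^2\log(dN))$, where $N=n+r$; and (iii) for compact families of such initial laws, the same horizons give approximate guarantees over finite time under sufficiently small noise. No polynomial horizon covers all initial states. The results concern data length, not computational cost.

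## I. Introduction

A data-driven attack monitor must learn the nominal behavior of a plant from the same measurements that it is meant to protect. It therefore needs an initial period without attacks, and the length of this period decides whether it can replace a model-based monitor. For linear systems, Krishnan and Pasqualetti [1] showed that a period linear in the state dimension is enough, even if the system cannot be identified. After that period, the only undetectable attacks are those that also evade model-based monitors [2]. They left the nonlinear case open.

We answer this question for polynomial dynamics and almost every state. Consider the system
$$
x(k+1)=f(x(k),\theta,u(k)),\qquad y(k)=h(x(k),\theta,u(k)),\tag{1}
$$
with state $x(k)\in\mathbb R^n$, parameter $\theta\in\mathbb R^r$, output $y(k)\in\mathbb R^p$ and attack input $u$. The maps $f(\cdot,\cdot,0)$ and $h(\cdot,\cdot,0)$ are real polynomials of total degree at most $d$ in $(x,\theta)$, where $n,r\ge1$ and $d\ge2$. We call these two maps the *model class*. The dependence on $u$ is arbitrary. We write $y^{\rm nom}$ for the output obtained from the same $x(0)$ and $\theta$ with $u\equiv0$.

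The monitor knows the model class. It does not know $\theta$, the state, or how the attack enters. If $\theta$ lists all coefficients of the dynamics and sensors, the monitor knows only bounds on the order and degree of the plant.

**Problem 1 *(Safe horizon).*** Find a time $T_{\rm safe}$ and a monitor, depending only on the model class, with the following property. If $u(k)=0$ for $k<T_{\rm safe}$, the monitor raises its first alarm at the first time $t$ with $y(t)\ne y^{\rm nom}(t)$, and raises none if there is no such time. □

The difficulty is that the solution must cover degenerate plants. Symmetries, missing couplings and poorly placed sensors all correspond to special parameter values. Moreover, a plant in steady state may be confined to an algebraic set whose degree is not bounded in terms of $n$, $r$ and $d$.

**Related work.** Detectors built on pretrained time-series predictors are studied in [3]. Exact prediction from stored trajectories is developed in [4] for linear systems and for nonlinear systems that can be immersed in linear ones.

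Delay embedding theorems [5], [6] and their almost-sure versions [7, Thm. 1.6] give short prediction windows for very general dynamics. They hold for a typical sensor, however, and need not apply to a prescribed one. Sontag [8] showed that $2r+1$ generic experiments distinguish all distinguishable parameter values. Those experiments are chosen independently, which consecutive samples of one trajectory are not.

Bounds that hold for every initial state come from chains of polynomial ideals and are non-elementary [11], [12]. The field generated by the outputs, and recurrences that are linear in the latest output, go back to Sontag's realization theory [9].

The closest result is due to Clemente, Donten-Bury, Mazowiecki and Pilipczuk [10, Thm. 6]. For a rational system of dimension $N$ and degree $d$ whose initial state is a vector of indeterminates, they obtain a rational output recurrence of order $O(N^3\log(Nd))$. Applied to (1), with $\theta$ appended to the state, this covers generic pairs $(x(0),\theta)$. It does not cover special parameters or steady states on proper subvarieties, where the denominator of the recurrence can vanish identically. We use their scheme of following a chain of fields and bounding its total degree.

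**Paper contributions.**

1. We prove that an output recurrence of order $O(N^2\log(dN))$ holds generically on *every* irreducible variety that the dynamics map dominantly to itself, whatever its degree (Theorem II.2). For polynomial systems this also improves the cubic bound of [10] in the generic case.
2. For every parameter value and almost every initial state, we obtain an order linear in the number of parameters (Theorem II.3).
3. We show that finitely many recurrences serve a whole model class. This solves Problem 1 almost surely and characterizes the undetectable attacks (Theorem II.5).
4. We give lower bounds on the safe horizon (Proposition II.6), and a finite-time guarantee under small noise that is uniform over compact families (Theorem II.7).

## II. Data-driven attack detection

We run one monitor per sensor and raise an alarm when any of them does. It therefore suffices to treat $p=1$. Let
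$$
N=n+r,\qquad z=(x,\theta),\qquad F(z)=(f(x,\theta,0),\theta).
$$
Let $Y_t(z)$ be the nominal output at time $t$ from the initial state $z$. Then $Y_{t+1}=Y_t\circ F$ and $\deg Y_t\le d^{t+1}$. When $z$ is fixed we write $y_t=Y_t(z)$ and $\mathbf y_{a:b}=(y_a,\dots,y_b)$.

Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of the model class. This field is countable and does not depend on $\theta$. Algebraic sets are complex, and a bar denotes Zariski closure.

A point of an irreducible algebraic set $\mathcal V$ is *generic* if every polynomial over $\mathbb F$ that vanishes there vanishes on $\mathcal V$. The other points lie in countably many proper algebraic subsets of $\mathcal V$, so generic points exist.

### A. Regular states and output recurrences

We first single out the states from which a relation observed once remains valid forever.

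**Definition 1 *(Regular and free states).*** A state $z\in\mathbb C^N$ is *regular* if, for every polynomial $g$ over $\mathbb F$,
$$
g(z)=0\iff g(F(z))=0 .
$$
It is *free* if $z=F^n(x,\theta)$, where $\theta\in\mathbb C^r$ is arbitrary and the coordinates of $x$ are algebraically independent over $\mathbb F(\theta)$. □

Applying the definition to $g\circ F^k$ shows that all points on the trajectory of a regular state satisfy the same polynomial equations over $\mathbb F$. Also, if $\mathcal V$ is irreducible and $\overline{F(\mathcal V)}=\mathcal V$, then $g$ vanishes on $\mathcal V$ if and only if $g\circ F$ does. Hence every generic point of such a set is regular.

An invariant probability measure is *totally ergodic* if it is ergodic for every iterate of the dynamics. Mixing measures, equilibria and ergodic rotations of tori are examples.

**Proposition II.1 *(Almost every state is regular).***

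(i) Free states are regular. For every $\theta\in\mathbb R^r$, the state $F^n(x,\theta)$ is free for Lebesgue-almost every $x\in\mathbb R^n$.

(ii) If $\mu$ is a totally ergodic $F$-invariant Borel probability measure on $\mathbb R^N$, then $\mu$-almost every state is regular.

*Proof.* (i) The sets $\mathcal V_k=\overline{F^k(\mathbb C^n\times\{\theta\})}$ are irreducible and decreasing, and $\mathcal V_{k+1}=\overline{F(\mathcal V_k)}$. Each strict inclusion lowers the dimension, so $\mathcal V_{n+1}=\mathcal V_n$.

Let the coordinates of $x$ be algebraically independent over $\mathbb F(\theta)$. If $g(F^n(x,\theta))=0$, then $g(F^n(\cdot,\theta))$ is the zero polynomial. Thus $F^n(x,\theta)$ is generic in $\mathcal V_n$, and hence regular. Since $\mathbb F(\theta)$ is countable, almost every real $x$ has algebraically independent coordinates over it.

(ii) Let $\mathcal W$ be an irreducible algebraic set of least dimension with $\mu(\mathcal W)>0$. Then all algebraic sets of smaller dimension are null. The irreducible sets $\mathcal W_j=\overline{F^j(\mathcal W)}$ have measure at least $\mu(\mathcal W)$, so they have the same dimension as $\mathcal W$. Distinct ones meet in null sets, so there are finitely many.

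Consequently $\mathcal W_j=\mathcal W_{j+q}$ for some $j$ and some $q\ge1$. Ergodicity of $F^q$ gives $\mu(\mathcal W_j)=1$. Then $\mu(\mathcal W_{j+1})=1$ as well, which forces $\mathcal W_{j+1}=\mathcal W_j$. Almost every point is generic in $\mathcal W_j$, and hence regular. ∎

A *recurrence of order $\tau$* is a pair $(P,Q)$ of polynomials in $\tau$ variables over $\mathbb F$. It *fits* an output sequence at time $k$ if
$$
Q(\mathbf y_{k:k+\tau-1})\ne0,\qquad
Q(\mathbf y_{k:k+\tau-1})\,y_{k+\tau}=P(\mathbf y_{k:k+\tau-1}).\tag{2}
$$
It *fits the state $z$* if it fits the nominal output of $z$ at time $0$.

The coefficients of a recurrence do not involve $\theta$, so (2) can be tested on data. Moreover, (2) consists of one equation and one inequation over $\mathbb F$ in the state $F^k(z)$. Therefore:
$$
\text{for a regular state, a recurrence fits at all times or at none.}\tag{3}
$$

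### B. Information bounds for nonlinear time series

In [1], the information in the data is measured by the rank of a Hankel matrix. We measure it by the increasing chain of fields
$$
L_0=\mathbb F,\qquad L_t=\mathbb F(y_0,\dots,y_{t-1}).
$$

**Definition 2 *(Information index).*** The information index of a state $z$ is
$$\iota(z)=\inf\{t\ge0:\ y_t\in L_t\}.\qquad\square$$

By (3), a regular state is fitted by some recurrence of order $\tau$ for every $\tau\ge\iota(z)$. The next two theorems are the main technical results. They are proved in Appendices A and B.

**Theorem II.2 *(Information bound for regular states).*** Every regular state satisfies
$$
\iota(z)\le\tau_1:=N+\lfloor 2N^2\log_2(dN)\rfloor .
$$

**Theorem II.3 *(Information bound for free states).*** Every free state satisfies
$$
\iota(z)\le\tau_2:=n+36\,r\,n^2\lceil\log_2d\rceil^2 .
$$

For Theorem II.2, we enclose the trajectory in an invariant variety of controlled degree, on which the given state is not a critical point of the output map. For Theorem II.3, we show that each block of informative samples divides the dimension of a space of polynomials in $\theta$ by a fixed factor. With $r$ parameters, this can happen only $O(r\log d)$ times.

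The recurrence given by these theorems depends on the state. We now show that a finite list is enough.

**Proposition II.4 *(Finite dictionary).*** There is a finite list of recurrences of order $\tau_1$ such that every regular state is fitted by one of them. The same holds for order $\tau_2$ and free states. Both lists depend only on the model class.

*Proof.* In this proof, closed sets are those defined over $\mathbb F$. We show, by Noetherian induction on its closure, that every set $S$ of regular states has such a list.

Let $\mathcal V$ be an irreducible component of the closure of $S$. Then $S\cap\mathcal V$ is dense in $\mathcal V$. It follows that a polynomial $g$ over $\mathbb F$ vanishes on $\mathcal V$ if and only if $g\circ F$ does. A generic point of $\mathcal V$ is therefore regular, and Theorem II.2 gives a recurrence that fits it. This recurrence fits all points of $\mathcal V$ outside a proper closed subset. After choosing one recurrence per component, the points of $S$ that remain unfitted have a strictly smaller closure. This completes the induction.

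For free states, we use induction on closed sets of parameters. Let $\mathcal V\subseteq\mathbb C^r$ be closed and irreducible, with generic point $\theta^*$. By Theorem II.3, some recurrence fits a free state $F^n(x^*,\theta^*)$. Regard the two conditions in (2) as conditions on $(x,\theta)$. The equation holds identically in $x$ for $\theta=\theta^*$, and hence for all $\theta\in\mathcal V$. The denominator is a nonzero polynomial in $x$ for $\theta=\theta^*$, and hence for all $\theta$ outside a proper closed subset of $\mathcal V$. For those $\theta$, the recurrence fits every free state. The induction hypothesis covers the remaining parameters. ∎

### C. The monitor and its undetectable attacks

Fix an ordered dictionary of order $\tau$. At each time $t\ge T_{\rm safe}$, the monitor proceeds as follows.

1. Select the first recurrence $(P,Q)$ that fits the samples $y(t-\tau-1),\dots,y(t-1)$.
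2. Compute $\hat y(t)$ by evaluating $P/Q$ at $y(t-\tau),\dots,y(t-1)$.
3. Declare No-Attack if $\hat y(t)$ is defined and equals $y(t)$. Otherwise declare Attack.

To state a guarantee for individual trajectories, note that the sets $\overline{\{F^j(z):j\ge k\}}$ decrease with $k$ and are eventually constant. We call the trajectory *irreducible* if their limit is irreducible.

**Theorem II.5 *(Safe horizon and undetectable attacks).*** Fix a model class. In each of the following cases, one dictionary serves all $\theta\in\mathbb R^r$.

(i) *Random initial state.* For every $\theta$ and Lebesgue-almost every $x(0)$, the monitor solves Problem 1 with
$$T_{\rm safe}=n+1+\min\{\tau_1,\tau_2\}.$$

(ii) *Steady state.* For every $\theta$, every totally ergodic invariant Borel probability measure $\mu$ of $f(\cdot,\theta,0)$, and $\mu$-almost every $x(0)$, the monitor solves Problem 1 with
$$T_{\rm safe}=1+\tau_1 .$$

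(iii) *Individual trajectory.* For every $\theta$ and $x(0)$ whose nominal trajectory is irreducible, there is a set $E\subset\mathbb N$ of density zero with the following property. The monitor of (ii) raises no false alarm outside $E$, and it detects at time $t$ every attack that first alters the output at a time $t\notin E$.

In cases (i) and (ii), the exceptional initial states do not depend on the attack. From all other initial states, an attack that starts at or after $T_{\rm safe}$ is undetectable if and only if $y\equiv y^{\rm nom}$.

*Proof.* In case (i), Proposition II.1 shows that the nominal state at time $n$ is almost surely free, and hence regular. We use the dictionary of smaller order. In case (ii), the same proposition applied to $\mu\times\delta_\theta$ shows that the initial state is almost surely regular. We use the dictionary of order $\tau_1$.

In both cases, some recurrence in the dictionary fits that state. By (3), the first such recurrence is selected at every later time of the nominal trajectory, and it predicts correctly. Thus, for $t\ge T_{\rm safe}$, we have $\hat y(t)=y^{\rm nom}(t)$ whenever all samples before time $t$ are nominal. This proves (i), (ii) and the last assertion.

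For (iii), let $z(k)$ be the nominal trajectory. Let $\mathcal V$ be the closure of $\{z(j):j\ge k\}$ for all $k\ge k_0$. Then $\overline{F(\mathcal V)}=\mathcal V$. We use the following theorem of Bell, Ghioca and Tucker [13]: the times at which an orbit of a polynomial map lies in a given algebraic set form a union of finitely many arithmetic progressions and a set of density zero.

Let $g$ be a polynomial that does not vanish identically on $\mathcal V$. Suppose that $g(z(a+qj))=0$ for all $j\ge0$, where $a\ge k_0$ and $q\ge1$. Then $\mathcal V$ is covered by the sets $\overline{F^i(\mathcal V\cap\{g=0\})}$ with $0\le i<q$. This is impossible, because they have smaller dimension. Hence $g(z(k))=0$ only on a set of times of density zero.

Whether the prediction from a given state is correct depends only on which of finitely many polynomials over $\mathbb F$ vanish there. These are the polynomials in (2), at times $0$ and $1$, for each recurrence in the dictionary. Outside a set of times of density zero, the same ones vanish at $z(k)$ as at a generic point of $\mathcal V$. That point is regular, so the prediction is correct at those times. ∎

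**Remark 1 *(Comparison with model-based detection).*** An attack with $y\equiv y^{\rm nom}$ evades every monitor that raises no false alarms, even one that knows $\theta$ and $x(0)$. In cases (i) and (ii), this knowledge therefore gives no advantage against attacks that start after the safe horizon, either in detectability or in delay. For linear systems, the condition $y\equiv y^{\rm nom}$ is the kernel condition of [1]. □

**Remark 2 *(Delay prediction for every sensor).*** Case (ii) is an almost-sure prediction theorem of Takens type that holds for every polynomial map and every polynomial sensor. The number of delays is polynomial in the dimension and logarithmic in the degree. One piecewise rational predictor serves all totally ergodic measures of all systems in the class. □

### D. Lower bounds and measurement noise

We next show that the linear dependence on $r$ cannot be improved in general, and that some restriction on the initial state is needed.

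**Proposition II.6 *(Lower bounds on the safe horizon).***

(i) For $1\le r\le\binom{n+d-1}{n}$, there is a model class with the following property. Every Borel measurable monitor that solves Problem 1 for all $\theta$ and almost every $x(0)$ has $T_{\rm safe}\ge n+r$.

(ii) No horizon polynomial in $n$, $r$ and $d$ solves Problem 1 for all classes and all initial states. The same is true for almost every state of every ergodic invariant measure.

*Proof.* (i) Let $m_1,\dots,m_r$ be distinct monomials in $x$ of degree at most $d-1$, and consider
$$
f=\Big(x_2,\dots,x_n,\sum_i\theta_im_i(x)\Big),\qquad h=x_1+u .
$$
A window $\mathbf y_{0:n+r-1}$ is produced by some $(x(0),\theta)$ whenever the $r\times r$ matrix $[m_i(\mathbf y_{k:k+n-1})]$, with $0\le k<r$, is invertible.

For $y_k=\exp(d^k)$, the entries of this matrix are $\exp(d^kw_i)$. Here the $w_i$ are the distinct integers whose base-$d$ digits are the exponents of the $m_i$. The matrix is invertible, since a nontrivial combination of $r$ distinct real exponentials has at most $r-1$ real zeros. The image of the polynomial map $(x(0),\theta)\mapsto\mathbf y_{0:n+r-1}$ thus contains an open set, so its Jacobian determinant is not identically zero. Hence this window has a density when $(x(0),\theta)$ is a standard Gaussian vector.

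Suppose $T_{\rm safe}\le t:=n+r-1$, and let $S\subset\mathbb R^{t+1}$ be the set of windows accepted at time $t$. The attacker can change $y(t)$ alone. Almost surely, therefore, the nominal window is the only point of $S$ on its line parallel to the last coordinate axis. By Fubini's theorem, the points of $S$ on lines that meet $S$ in a null set form a null set. This contradicts the existence of a density.

(ii) Take $j\ge2$ cyclic shift registers whose lengths are the first $j$ primes, and let $q\ge2^j$ be the product of these primes. Let the output be $u$ plus the product of the first cells. Then $n=O(j^2\log j)$ and $d=j$, and the parameter is not used.

If each register contains a single one and otherwise zeros, the nominal output equals one once every $q$ steps and zero at all other times. The zero state produces only zeros. For a suitable phase, these two outputs first differ at time $q-1$. A monitor that accepts both cannot detect at time $q-1$ the attack $u(q-1)=1$ on the zero state, so $T_{\rm safe}\ge q$. Both initial states are atoms of ergodic invariant measures. ∎

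Consider in particular the class of all systems of order $n$ and degree $d-1$ in the state, for which $r=(n+1)\binom{n+d-1}{n}$. It contains the systems used in part (i). Its optimal almost-sure horizon therefore satisfies
$$
\binom{n+d-1}{n}\ \le\ T_{\rm safe}\ \le\ O(n^3\log^2d)\binom{n+d-1}{n}.
$$

The monitor of Theorem II.5 tests exact equalities. The last result replaces it with a threshold test that uses the same number of clean samples.

**Theorem II.7 *(Uniform robustness).*** Let $\mathcal P$ be a weakly compact set of probability laws of $(x(0),\theta)$, supported in a common compact set, with $\theta$ deterministic under each law. Assume that $x(0)$ has a density under every law, or that every law is invariant and totally ergodic. Let $T_s$ be the corresponding horizon in Theorem II.5.

For every $T\ge T_s$ and $\varepsilon>0$, there are $\delta>0$ and real polynomials $\psi_{T_s},\dots,\psi_T$ such that, under each law in $\mathcal P$, the following holds with probability at least $1-\varepsilon$. Every sequence $\tilde y$ with $|\tilde y(k)-y^{\rm nom}(k)|\le\delta$ for all $k<T_s$ satisfies
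$$
|\psi_t(\tilde{\mathbf y}_{0:T_s-1})-y^{\rm nom}(t)|\le\varepsilon,\qquad T_s\le t\le T .
$$

On this event, the test $|\tilde y(t)-\psi_t|>2\varepsilon$ ignores all deviations of size at most $\varepsilon$ and detects all deviations larger than $3\varepsilon$. This includes deviations that build up slowly. The theorem applies, for instance, when $x(0)$ is uniform on a ball and $\theta$ ranges over any compact set.

*Proof.* Iterating the predictor gives a map $\Phi$ from the first $T_s$ samples to the samples at times $T_s,\dots,T$. Set $\Phi=0$ where it is undefined. Under each law in $\mathcal P$, the map $\Phi$ is almost surely correct.

Its domain splits into finitely many pieces defined by polynomial equations and inequations. On each piece, $\Phi$ is rational with nonvanishing denominator. As $j\to\infty$, we have pointwise
$$
\frac1{1+j|g|^2}\to\mathbf 1_{\{g=0\}},\qquad
\frac{PQ^*}{|Q|^2+1/j}\to\frac PQ\,\mathbf 1_{\{Q\ne0\}},
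$$
where $Q^*$ is the complex conjugate. Hence $\operatorname{Re}\Phi$ is a pointwise limit of continuous real maps $\varphi_j$. Let $R$ bound all nominal outputs up to time $T$, and clip the components of $\varphi_j$ to $[-R,R]$.

The functions
$$
E_j(\mu)=\int\|\varphi_j(\mathbf y_{0:T_s-1})-\mathbf y_{T_s:T}\|_\infty\,\mathrm d\mu
$$
are continuous on $\mathcal P$, are bounded by $2R$, and tend to zero pointwise. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(\mathcal P)$. Mazur's lemma gives a convex combination of them that is uniformly below $\varepsilon^2/2$.

By convexity of the norm, the same combination $\varphi$ of the $\varphi_j$ has mean error below $\varepsilon^2/2$ under every law. Its error therefore exceeds $\varepsilon/2$ with probability at most $\varepsilon$. Choose a polynomial map $\psi$ within $\varepsilon/4$ of $\varphi$ on $[-R-1,R+1]^{T_s}$. Finally, choose $\delta\le1$ so that perturbations of size $\delta$ within this cube change $\psi$ by at most $\varepsilon/4$. ∎

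## III. Illustrative example

Consider the class $x(k+1)=\theta x(k)+1$, $y(k)=x(k)^2$, whose sensor hides the sign of the state. With $a=\theta^2$, we have
$$
2x(k+1)=y_{k+1}-a\,y_k+1 .\tag{4}
$$
Squaring (4) for $k=0$ and $k=1$ and eliminating $a^2$ gives
$$
a=\frac{y_1^2(y_1-1)^2-y_0^2(y_2-1)^2}{2y_0y_1\,[\,y_1(y_1+1)-y_0(y_2+1)\,]} .
$$
Equation (4) then gives $x(1)$ and $x(2)$. In turn, $\theta=(x(2)-1)/x(1)$ and $y_3=(\theta x(2)+1)^2$. The composition of these formulas is a recurrence of order three with integer coefficients. For example, the data $1,9,49$ give $a=4$, $x(1)=3$, $x(2)=7$, $\theta=2$ and the prediction $225$.

For $\theta\ne0$, the bracket in the denominator is a nonzero polynomial in $x(0)$, since it equals $-2/\theta^2$ at $x(0)=-1/\theta$. The recurrence therefore fits every free state with $\theta\neq0$. At the free state with $\theta=0$ the output is identically one and the denominator vanishes, so a second recurrence, $y_3=1$, is needed. These two recurrences form a dictionary for the free states of this class.

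## IV. Conclusion and future work

For polynomial systems, we showed that a data-driven monitor matches a model-based one after polynomially many clean samples. This holds for every plant in a model class and almost every state, with respect to either Lebesgue measure or a totally ergodic invariant measure. In the first case the horizon is linear in the number of unknown parameters.

Three questions remain open. The first is whether a horizon of order $n+r$ always suffices in these two cases. The second is which classes admit a small dictionary that can be evaluated efficiently. The third is how the noise level $\delta$ in Theorem II.7 depends on $\varepsilon$ and $T$.

## Appendix A. Proof of Theorem II.2

The degree of an algebraic set is the sum of the degrees of its irreducible components. We use the Bézout inequality $\deg(\mathcal V\cap\mathcal V')\le\deg\mathcal V\cdot\deg\mathcal V'$ from [14]. A codimension-$c$ component of a set defined by polynomials of degree at most $\Delta$ is also a component of the zero set of $c$ general linear combinations of them. Its degree is therefore at most $\Delta^c$.

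We need two lemmas. The first is a variant of [10, Lemma 13].

**Lemma A.1 *(Initial terms form a transcendence basis).*** Let $a_0,a_1,\dots$ generate an extension of a field $K$ of finite transcendence degree $\rho$. Suppose that every polynomial relation over $K$ among them remains true when all indices are increased by one. Then $a_0,\dots,a_{\rho-1}$ is a transcendence basis.

*Proof.* Let $\rho'$ be the least index such that $a_0,\dots,a_{\rho'}$ are algebraically dependent. For $j\ge\rho'$, let $i$ be the largest index such that $a_i,\dots,a_j$ are dependent. If $a_j$ were transcendental over $K(a_i,\dots,a_{j-1})$, then $a_i,\dots,a_{j-1}$ would be dependent. So would $a_{i+1},\dots,a_j$, contrary to the choice of $i$. Thus each $a_j$ with $j\ge\rho'$ is algebraic over its predecessors, and $\rho'=\rho$. ∎

The second lemma is a standard application of multiplier ideals. Related interpolation bounds appear in [16].

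**Lemma A.2 *(Reduced equations of low degree).*** Let $\mathcal W\subseteq\mathbb C^N$ be an irreducible component, of codimension $c$, of a set defined by polynomials of degree at most $\Delta$. Then there are $c$ polynomials of degree at most $c\Delta$ that vanish on $\mathcal W$ and have linearly independent gradients at some point of $\mathcal W$.

*Proof.* We may assume $c\ge1$. Homogenize the equations to degree $\Delta$. They generate an ideal sheaf $\mathfrak a$ on $\mathbb P^N$ such that $\mathfrak a(\Delta)$ is globally generated. We keep the name $\mathcal W$ for the projective closure.

Take a log resolution $\pi$ of $\mathfrak a$ that factors through the blow-up of $\mathcal W$. Let $\sum a_iE_i$ be the divisor defined by $\mathfrak a$, and let $\sum b_iE_i$ be the relative canonical divisor. Put
$$
\gamma=\min\{(b_i+1)/a_i:\ \pi(E_i)=\mathcal W\}.
$$
The divisor obtained by blowing up $\mathcal W$ has $b_i=c-1$ and $a_i\ge1$. Hence $0<\gamma\le c$.

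The multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^\gamma)$ consists of the functions $g$ with $\operatorname{ord}_{E_i}g\ge\lfloor\gamma a_i\rfloor-b_i$ for all $i$. Near a general point of $\mathcal W$, only divisors with $a_i>0$ and $\pi(E_i)\supseteq\mathcal W$ impose a condition. They satisfy $\pi(E_i)=\mathcal W$, because $\mathcal W$ is a component of the zero set of $\mathfrak a$. For these divisors $\lfloor\gamma a_i\rfloor-b_i\le1$, with equality for at least one. So $\mathcal J$ equals the ideal of $\mathcal W$ near a general point of $\mathcal W$.

Nadel's vanishing theorem [15, Cor. 9.4.15] states in this setting that
$$
H^i(\mathbb P^N,\mathcal J(\ell-N-1))=0\quad\text{for all } i>0\text{ and all integers }\ell>\gamma\Delta .
$$
With $t=\lfloor\gamma\Delta\rfloor$, this gives $H^i(\mathbb P^N,\mathcal J(t-i))=0$ for $1\le i\le N$. By Mumford's regularity theorem [15, Thm. 1.8.3], these vanishings imply that $\mathcal J(t)$ is globally generated.

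Forms of degree $t\le c\Delta$ thus generate the ideal of $\mathcal W$ at a general smooth affine point. Some $c$ of them have independent gradients there. ∎

*Proof of Theorem II.2.* Let $z$ be a regular state.

*Step 1: an enclosing variety of controlled degree.* We compare the equations satisfied by $z$ at different degrees, in the spirit of the partial degrees of [17].

Let $\mathcal X_\Delta$ be the common zero set of all polynomials over $\mathbb F$ of degree at most $\Delta$ that vanish at $z$. Let $s(\Delta)\in\{0,\dots,N\}$ be the largest dimension of a component of $\mathcal X_\Delta$ through $z$. The function $s$ is nonincreasing. Put $\Delta_j=d^N(dN^2)^j$. For some $j\le N$ we have $s(\Delta_j)=s(\Delta_{j+1})$. Set $\Delta=\Delta_j$, so that
$$
d^N\le\Delta\le(dN)^{2N}.
$$

Let $\mathcal W$ be a component of $\mathcal X_{\Delta_{j+1}}$ through $z$ of dimension $s(\Delta)$, and let $c$ be its codimension. Since $\mathcal X_{\Delta_{j+1}}\subseteq\mathcal X_\Delta$ and the local dimensions agree, $\mathcal W$ is also a component of $\mathcal X_\Delta$. Hence $\deg\mathcal W\le\Delta^c$. The set $\mathcal W$ is defined over $\mathbb F$, because $\mathbb F$ is algebraically closed. By construction, every polynomial $g$ over $\mathbb F$ satisfies
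$$
\deg g\le dN^2\Delta\ \text{ and }\ g(z)=0\quad\Longrightarrow\quad g|_{\mathcal W}=0 .\tag{5}
$$

*Step 2: $\mathcal W$ is smooth at $z$ and invariant.* Take $g_1,\dots,g_c$ from Lemma A.2. They can be chosen over $\mathbb F$, since the polynomials of degree at most $c\Delta$ that vanish on $\mathcal W$ have a basis over $\mathbb F$.

Some $c\times c$ minor of their Jacobian matrix is not identically zero on $\mathcal W$. Its degree is at most $N^2\Delta$, so by (5) it is nonzero at $z$. The set $\mathcal G=\{g_1=\dots=g_c=0\}$ is therefore smooth of codimension $c$ at $z$, and $\mathcal W$ is its only component through $z$.

By regularity, $g_i(F(z))=0$. Since $\deg(g_i\circ F)\le dN\Delta$, implication (5) gives $F(\mathcal W)\subseteq\mathcal G$. The irreducible set $\overline{F(\mathcal W)}$ is defined over $\mathbb F$ and contains $F(z)$. By regularity it contains $z$. It thus lies in the component of $\mathcal G$ through $z$, that is,
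$$
F(\mathcal W)\subseteq\mathcal W .
$$

*Step 3: $z$ is not critical for the outputs.* By Step 2, Lemma A.1 applies to the functions $Y_t|_{\mathcal W}$ in the function field $\mathbb C(\mathcal W)$. So for some $\rho\le N-c$, the functions $Y_0,\dots,Y_{\rho-1}$ are algebraically independent on $\mathcal W$, and every $Y_t$ is algebraic over them.

By the Jacobian criterion, $\mathrm dY_0,\dots,\mathrm dY_{\rho-1}$ are independent at a general point of $\mathcal W$. Moreover, on the whole smooth locus of $\mathcal W$,
$$
\mathrm dY_0\wedge\dots\wedge\mathrm dY_{\rho-1}\wedge\mathrm dY_t=0\qquad\text{for all }t.\tag{6}
$$

Hence some maximal minor $J$ of the Jacobian matrix of $(g_1,\dots,g_c,Y_0,\dots,Y_{\rho-1})$ is not identically zero on $\mathcal W$. An empty minor is understood to be $1$. For $i<\rho$ we have $\deg Y_i\le d^N\le\Delta$, so $\deg J\le N^2\Delta$. By (5), $J(z)\ne0$.

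*Step 4: counting continuations.* Consider
$$
\mathcal S=\{w\in\mathcal W:\ J(w)\ne0,\ \ Y_i(w)=y_i\text{ for }i<\rho\}.
$$
Where $J\ne0$, the set $\mathcal W$ is smooth and $(Y_0,\dots,Y_{\rho-1})$ is a submersion on it. Thus $\mathcal S$ is a complex manifold, and by (6) every $Y_t$ is locally constant on $\mathcal S$.

By the Bézout inequality, $\mathcal W\cap\{Y_i=y_i,\ i<\rho\}$ has at most $\Delta^{c+\rho}\le\Delta^N$ irreducible components. Removing $\{J=0\}$ from any of them leaves a connected or empty set. The points of $\mathcal S$ therefore produce at most $\Delta^N$ different infinite output sequences.

Fix $t\ge\rho$. Every embedding of $L_t$ into $\mathbb C$ that fixes $L_\rho$ extends to an embedding $\sigma$ of $\mathbb F(z)$ into $\mathbb C$. Since $\mathcal W$ and $J$ are defined over $\mathbb F$, the point $\sigma(z)$ lies in $\mathcal S$. Also $\sigma(y_i)=Y_i(\sigma(z))$ for all $i$. So there are at most $\Delta^N$ such embeddings of $L_t$.

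A transcendental extension would have infinitely many embeddings, and in characteristic zero a finite extension has as many as its degree. We conclude that
$$
[L_t:L_\rho]\le\Delta^N\qquad\text{for all }t\ge\rho .
$$
If $\rho\le t\le\iota(z)$, each step from $L_\rho$ to $L_t$ has degree at least two, so $2^{t-\rho}\le\Delta^N$. Hence
$$
\iota(z)\le\rho+N\log_2\Delta\le N+2N^2\log_2(dN).\qquad\blacksquare
$$

## Appendix B. Proof of Theorem II.3

Let $\lambda=\lceil\log_2d\rceil$. Since $d$ is only an upper bound on the degree, we may assume $d=2^\lambda$. Put
$$
B=d^{2n^2}\ge4,\qquad \ell=4n^2\lambda,\qquad D=B^{2\lambda+2},
$$
so that $2^\ell=B^2$ and $d^\ell=B^{2\lambda}$.

Let $z=F^n(x,\theta)$ be free, and let $K=\mathbb F(\theta)$. The outputs of $z$ are $y_t=Y_{n+t}(x,\theta)$. Let $M_k(\Lambda)\subset\mathbb C$ be the $L_k$-linear span of the monomials in $\theta$ of degree at most $\Lambda$. Let $\nu_k(\Lambda)$ be its dimension over $L_k$. Then
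$$
1\le\nu_k(\Lambda)\le\binom{\Lambda+r}{r}.\tag{7}
$$
We will compare (7) with an exponential lower bound, as in the linear algebra method of [18].

*Step 1: an equation of low degree in $\theta$.* We claim that for every $k\ge n$, every integer linear combination $\xi$ of $y_k,\dots,y_{k+\ell-1}$ satisfies an equation
$$
a_\beta\xi^\beta+\dots+a_0=0,\qquad 1\le\beta\le B,\quad a_i\in M_k(D),\quad a_\beta\ne0 .\tag{8}
$$
By regularity, equations and inequations over $\mathbb F$ among $\theta$ and the outputs are preserved by a time shift. It is therefore enough to treat $k=n$.

By Lemma A.1, there is $\rho\le n$ such that $y_0,\dots,y_{\rho-1}$ is a transcendence basis of $K(y_0,y_1,\dots)$ over $K$. Add $n-\rho$ coordinates of $x$ to obtain a transcendence basis $v=(v_1,\dots,v_n)$ of $K(x)$ over $K$.

Regard $v$ and $\xi$ as polynomials over $\mathbb F$ in indeterminates $(X,\Theta)$. Then $\deg v_i\le d^{2n}$ and $\deg\xi\le d^{2n+\ell}$. By the Jacobian criterion, $\det(\partial v/\partial X)$ is nonzero at $(x,\theta)$. So the map $(X,\Theta)\mapsto(\Theta,v)$ is dominant, with finite general fibers. The image of $(X,\Theta)\mapsto(\Theta,v,\xi)$ therefore contains a dense open subset of an irreducible hypersurface, and lies in that hypersurface. Write its equation as
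$$
G(\Theta,V,\Xi)=0,
$$
with $G$ irreducible over $\mathbb F$. We bound two degrees of $G$.

- For general $(\Theta,V)$, the roots of $G$ in $\Xi$ are distinct. Each is a value of $\xi$ at one of the finitely many solutions of $v(X,\Theta)=V$. The Bézout inequality gives $\deg_\Xi G\le(d^{2n})^n=B$.
- A general line meets the hypersurface in $\deg G$ distinct points, all in the image. Parametrize it as $(\Theta(s),V(s),\Xi(s))$. The $n+1$ equations $v(X,\Theta(s))=V(s)$ and $\xi(X,\Theta(s))=\Xi(s)$ then define a set with at least $\deg G$ components. Hence $\deg G\le Bd^{2n+\ell}\le D$.

The polynomial $G$ may vanish identically at the actual parameter $\theta$. To handle this, expand
$$
G=\sum_\alpha G_\alpha(V,\Xi)\,(\Theta-\theta)^\alpha ,
$$
and choose $\alpha$ of least total degree with $G_\alpha\ne0$. The coefficients of $G_\alpha$ lie in $M_0(D)$, and $\deg_\Xi G_\alpha\le B$. In the identity $G(\Theta,v(X,\Theta),\xi(X,\Theta))=0$, take the coefficient of $(\Theta-\theta)^\alpha$ and set $X=x$. By minimality of $\alpha$, this gives $G_\alpha(v,\xi)=0$ at $(x,\theta)$.

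The $n-\rho$ added coordinates are algebraically independent over $K(y_0,\dots,y_{\rho-1},\xi)$, because $\xi$ is algebraic over $K(y_0,\dots,y_{\rho-1})$. View $G_\alpha$ as a polynomial in the corresponding $n-\rho$ variables. Each of its coefficients then vanishes at $(y_0,\dots,y_{\rho-1},\xi)$.

Choose a coefficient that is a nonzero polynomial. Since $y_0,\dots,y_{\rho-1}$ are algebraically independent over $K$, substituting them leaves a nonzero polynomial in $\Xi$ with root $\xi$. This is (8).

*Step 2: the effect of an informative block.* Suppose that $k\ge n$ and $k+\ell\le\iota(z)$. We claim that, for every integer $\Lambda\ge0$,
$$
\nu_k(\Lambda+B^2D)\ \ge\ B\,\nu_{k+\ell}(\Lambda).\tag{9}
$$

There is an integer combination $\xi$ of $y_k,\dots,y_{k+\ell-1}$ such that $1,\xi,\dots,\xi^{B^2-1}$ are linearly independent over $L_k$. If one of these outputs is transcendental over $L_k$, take that output. Otherwise $L_{k+\ell}/L_k$ is finite of degree at least $2^\ell=B^2$, and we take a primitive element.

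Let $w_1,\dots,w_\nu$ be monomials in $\theta$ of degree at most $\Lambda$ that are linearly independent over $L_{k+\ell}$, where $\nu=\nu_{k+\ell}(\Lambda)$. Let $a=a_\beta$ be the leading coefficient in (8). Since $\xi\in L_{k+\ell}$ and $a\ne0$, the $B^2\nu$ numbers
$$
a^{B^2}\xi^jw_s,\qquad 0\le j<B^2,\quad 1\le s\le\nu,
$$
are linearly independent over $L_k$.

On the other hand, (8) and induction on $j$ give
$$
a^j\xi^j\in\sum_{i<\beta}M_k(jD)\,\xi^i .
$$
All $B^2\nu$ numbers therefore lie in $\sum_{i<\beta}M_k(\Lambda+B^2D)\,\xi^i$. This space has dimension at most $B\,\nu_k(\Lambda+B^2D)$ over $L_k$, which proves (9).

*Step 3: conclusion.* Let $b=9\lambda r$, so that $\tau_2=n+b\ell$. Suppose that $\iota(z)\ge\tau_2$. Apply (9) to the $b$ consecutive blocks starting at time $n$, and then use (7). This gives
$$
B^{b}\le\nu_n(bB^2D)\le\binom{bB^2D+r}{r}\le\big(e\,(1+9\lambda B^2D)\big)^r .
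$$
Taking $r$-th roots yields $B^{9\lambda}\le30\lambda B^{2\lambda+4}$. But $B^{7\lambda-4}\ge B^{3\lambda}\ge64^\lambda>30\lambda$, a contradiction. Hence $\iota(z)<\tau_2$. ∎
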